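# Optimal Convergence Rates for Nested Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When one probabilistic program samples from the conditional distribution of another, nested importance sampling has mean squared error of order $T^{-2/3}$ at cost $T$. With $D$ layers of nesting, its guarantee weakens to $T^{-2/(D+2)}$. We determine the best possible rates when the importance weights have a finite moment of order $\alpha>1$ and the normalizing constants are known to within a constant factor. None of these rates depends on $D$. For $\alpha=2$, signed weights attain $1/T$. If the output must be a probability measure, the optimal rate is $T^{-1}\log^2T$ when the moment is bounded for every input to a query, and $T^{-2/3}$ when it is bounded only on average. Given a bound of order $\alpha>2$ for every input, we further construct an online estimator with nonnegative weights and rate $1/T$. It needs no lower bound on the normalizing constants, and its asymptotic variance per sample can be made arbitrarily close to that of importance sampling with all of them known.

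## 1 INTRODUCTION

Universal probabilistic programming systems let a query draw from the conditional distribution defined by another query. This *nested inference* is used to model agents who reason about each other (Stuhlmüller and Goodman, 2014), and it includes sampling from cut distributions (Plummer, 2015). Its difficulty is that each inner query is divided by a normalizing constant that depends on the query's input.

Rainforth (2018, Theorem 1) showed that nested importance sampling with $N_0$ outer and $N_1$ inner samples has mean squared error (MSE)

$$\frac{\sigma^2}{N_0}+\frac{\delta^2}{N_1^2}\tag{1}$$

up to dominated terms. At total cost $T=N_0N_1$, this is at best of order $T^{-2/3}$ in general. Debiasing methods have since recovered the Monte Carlo rate $1/T$ for several nested problems. However, they produce signed estimates, and the guarantee of Syed and Wang (2023) for arbitrary depth requires a number of moments that doubles with each layer. Signs matter because an inference engine usually does not know which expectations will be wanted. It returns weighted samples, which may later be resampled or passed to other programs.

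In this work we find the optimal rate for nested inference at every depth and for every moment order, both with and without negative weights (Theorem 1). The rate turns out to depend on the moment order, on whether negative weights are allowed, and on whether the moment bound holds for each input or only on average. Depth affects only the constants.

We then give an online estimator with nonnegative weights and constant expected cost per sample, for which the second term of (1) is absent at every depth (Theorem 2).

## 2 BACKGROUND

### 2.1 NESTED MONTE CARLO AND DEBIASING

For smooth nonlinearities, nested Monte Carlo at depth $D$ has MSE $O(T^{-2/(D+2)})$ (Rainforth et al., 2018). The online variant of Rainforth (2018) has the same rate. Building on randomized multilevel Monte Carlo (Rhee and Glynn, 2015), Syed and Wang (2023) obtain $O(1/T)$ for one prespecified expectation, assuming bounded second derivatives and a finite moment of order $2^{D+1}$. Şen et al. (2026) develop related estimators for multistage optimization.

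With one layer of nesting, unbiased versions of self-normalized importance sampling also give $O(1/T)$, again using signed estimates (Shi and Cornish, 2021; Deligiannidis et al., 2024). The latter paper further shows that $n$ steps of independent Metropolis–Hastings have bias $O(n^{1-\alpha})$ when the weights have $\alpha$ moments. An inner bias of this order leads to MSE $T^{-2(\alpha-1)/(2\alpha-1)}$ for a single nesting (Andradóttir and Glynn, 2016).

Without any nesting, $\alpha<2$ moments already limit the MSE to order $T^{-2(1-1/\alpha)}$. See Devroye et al. (2016) for means and Block and Shetty (2026) for related results on partition functions. Nguyen (2026), and the work cited there, uses perturbations at many scales to prove lower bounds for singly nested expectations. Those bounds arise from a lack of smoothness in the nonlinearity, whereas our new ones arise from the sign constraint.

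### 2.2 NONNEGATIVE ESTIMATORS AND BERNOULLI FACTORIES

Jacob and Thiery (2015) prove that no algorithm turns arbitrary nonnegative unbiased estimates of $Z$ into a nonnegative unbiased estimate of $1/Z$. They couple two inputs that differ by a rare, large value. Our lower bounds develop a quantitative version of that coupling.

For the upper bounds we use a *Bernoulli factory* (Keane and O'Brien, 1994). An $a$-coin is a coin that lands heads with probability $a$.

**Linear factory (Huber, 2016).** *Let $c>1$ and $0<\epsilon\le1/2$ be known. Given independent flips of an $a$-coin, with $a$ unknown and $ca\le1-\epsilon$, one can flip a $ca$-coin using at most $9.5c/\epsilon$ flips on average.*

For $c\le1$, one flip followed by thinning suffices. We also borrow the idea of choosing a mixture component from a known tail bound and correcting the choice with a linear factory, which Flegal and Herbei (2012) use for Markov chains. Our other ingredients are splitting and Russian roulette (Kahn and Harris, 1951) and the Poisson estimator (see Beskos et al., 2006).

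## 3 NESTED INFERENCE AT ARBITRARY DEPTH

### 3.1 MOTIVATING EXAMPLE

Consider agents $0,\dots,D$ who act in turn. Agent $k$ proposes a standard Gaussian action and predicts the later actions by querying a model of agent $k+1$. It then weights the outcome by $e^{u_k}$, where the utility $u_k$ is a 1-Lipschitz function of all the actions.

These weights are generally unbounded, so rejection sampling from the prior is unavailable. With five agents, nested importance sampling is only guaranteed an MSE of order $T^{-1/3}$. Our results give $1/T$, with nonnegative weights, for any fixed number of agents.

### 3.2 FORMALIZATION

Let $y=y^{(0:D)}$ be a trace and let $h_k=y^{(0:k-1)}$ be the input to query $k$. Query $k$ draws $y^{(k)}$ from a proposal $q_k$, obtains the remaining variables from query $k+1$, and applies a weight $w_k(y)\ge0$. It therefore defines

$$\pi_k(dy^{(k:D)}|h_k)=w_k(y)\,q_k(dy^{(k)}|h_k)\,p_{k+1}(dy^{(k+1:D)}|h_{k+1}),\qquad p_k=\frac{\pi_k}{Z_k(h_k)}.$$

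Here $Z_k(h_k)\in(0,\infty)$ is the mass of $\pi_k$, and the factor $p_{D+1}$ is omitted. The target is $p_0$. The setting of (1) is the case $D=1$.

Let $Q_k(\cdot|h_k)$ be the law obtained by simulating forward from $q_k,\dots,q_D$, and put

$$V_k=\prod_{j\ge k}w_j,\qquad M_k=\prod_{j>k}\frac1{Z_j(h_j)},\qquad \rho_k=V_kM_k=\frac{d\pi_k}{dQ_k}.$$

We can evaluate $V_k$ but not $M_k$. Multiplying $w_k$ by a positive function of $h_k$ multiplies $\rho_k$ and $Z_k$ by that function. It leaves the other $\rho_j$ and $Z_j$, and all the $p_j$, unchanged. We call this *rescaling*.

**Models.** Fix $\alpha>1$ and write $\theta=1-1/\alpha$. Define

$$\kappa_k(h_k)=\mathbb E_{Q_k}[\rho_k^\alpha\,|\,h_k],\qquad K_k(h_k)=\max\Big\{\kappa_k(h_k),\ \max_{j>k}\mathbb E_{p_k}[K_j(h_j)\,|\,h_k]\Big\},$$

with $K_D=\kappa_D$. Fix $\Lambda,B\ge2$. Among the depth-$D$ models with $1/\Lambda\le Z_k(h_k)\le1$ for all $k$ and $h_k$, we distinguish two classes:

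- the *conditional* class $\mathcal C$, in which $\kappa_k(h_k)\le B$ for all $k$ and $h_k$;
- the *averaged* class $\mathcal A\supset\mathcal C$, in which $K_0\le B$.

For $D=1$ and $\alpha=2$, the averaged condition bounds the second moment of the exact weight $\rho_0$. It also bounds the second moment of the inner weight averaged under the target, which is the kind of integral that appears in the constant $\delta$ of (1).

In Section 3.1, we may subtract $u_k(h_k,0)$ from $u_k$, so that $|\log w_k|\le\|y^{(k:D)}\|$. By downward induction, each $Z_k$ then lies between known positive constants and each $\kappa_k$ is bounded. After rescaling, the example therefore belongs to $\mathcal C$ for every $\alpha$, with suitable $\Lambda$ and $B$.

**Engines.** One unit of cost buys an *evaluation* of $w_0,\dots,w_D$ at one trace. An *engine* is a randomized algorithm that returns a measure $\hat p=\sum_i m_i\delta_{y_i}$ on traces it has evaluated, with $\sum_im_i=1$. It is *nonnegative* if it always returns $m_i\ge0$. Our engines only evaluate traces simulated forward from a prefix. Our lower bounds allow the engine to know the $q_k$ and to choose its traces adaptively in any way.

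Write $p(g)=\int g\,dp$. For a class $\mathcal M$, let

$$R_\pm(T,\mathcal M)=\inf_{\text{engines}}\ \sup_{\text{models in }\mathcal M}\ \sup_{|g|\le1}\ \mathbb E\big[(\hat p(g)-p_0(g))^2\big],$$

where the infimum is over engines whose expected cost is at most $T$ on every model in $\mathcal M$. The engine is not told $g$. Define $R_+$ in the same way for nonnegative engines.

### 3.3 OPTIMAL RATES

We can now state the main result. All proofs are in Appendix A.

**Theorem 1.** *Let $D\ge1$ and $\alpha>1$. As $T\to\infty$, the following hold with constants depending only on $\alpha,D,\Lambda,B$.*

*(a) With signed weights,*
$$R_\pm(T,\mathcal C)\asymp R_\pm(T,\mathcal A)\asymp T^{-\min(1,2\theta)}.$$

*(b) With nonnegative weights and conditional moment bounds,*
$$R_+(T,\mathcal C)\asymp\begin{cases}T^{-1},&\alpha>2,\\ T^{-1}\log^2T,&\alpha=2,\\ T^{-2\theta},&\alpha<2.\end{cases}$$

*(c) With nonnegative weights and averaged moment bounds,*
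$$R_+(T,\mathcal A)\asymp T^{-2(\alpha-1)/(2\alpha-1)}.$$

The case closest to (1) is part (c) with $\alpha=2$. It improves $T^{-2/(D+2)}$ to $T^{-2/3}$ at every depth, and shows that no nonnegative engine does better throughout $\mathcal A$. Parts (a) and (b) give two ways to go faster. Negative weights give $1/T$ under the same second moment assumption. Alternatively, a conditional moment bound of any order above two gives $1/T$ with nonnegative weights.

As noted in Section 2.1, the upper bounds in (a) and (c) have precedents for $D=1$, and the lower bounds in (a) are of a standard kind. To our knowledge, the upper bounds at arbitrary depth with a fixed moment order are new. So are the upper bounds in (b), the logarithmic lower bound in (b), and the lower bound in (c), even for $D=1$.

### 3.4 CONVERGENCE REQUIREMENTS

To see why signs matter, suppose that some inputs to the inner query hide a rare, very large weight. The ordinary samples at those inputs should receive less mass. A signed engine can make a large negative correction on the few occasions when it finds the large weight. A nonnegative engine can only remove the mass it would otherwise have assigned.

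A conditional moment bound limits how much correction any one input can need. The engine can then hold back a little mass at each input and search thoroughly only occasionally. An averaged bound gives no such limit, so a constant fraction of the mass must be placed on inputs that have been searched thoroughly.

The lower bound on the $Z_k$ cannot simply be dropped from $\mathcal A$. Without it, even $R_\pm$ does not tend to zero (Appendix A.4). Under conditional bounds, however, it can be replaced by an integrability condition, as we show next.

## 4 ONLINE NESTED INFERENCE

Probabilistic programming systems typically emit a stream of weighted samples that cannot be revised later. The online estimator of Rainforth (2018) achieves this by letting the inner budgets grow along the stream. We instead produce independent and identically distributed (i.i.d.) weighted samples.

Suppose we know a bound $\kappa_k(h_k)\le b_k(h_k)^\alpha$ for each inner query. After dividing $w_k$ by $b_k$, we may assume that $\kappa_k\le1$. Each sample is generated as follows.

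1. Draw $y\sim Q_0$.
2. For each $k\ge1$, recursively form a nonnegative unbiased estimate $Y_k$ of $1/Z_k(h_k)$, using Lemma 5.
3. Emit $y$ with weight $\omega$ equal to $V_0(y)$ times the average of a fixed number of independent copies of $Y_1\cdots Y_D$.

**Theorem 2.** *Let $\alpha>2$ and $0<\eta\le1$. Suppose that $\kappa_k(h_k)\le1$ for all $k\ge1$ and all $h_k$, and that $\mathbb E_{Q_0}[\rho_0^2]$ and $\mathbb E_{Q_0}[M_0^2]$ are finite. There is an algorithm, depending only on $\alpha,D,\eta$, that generates i.i.d. pairs $(y_n,\omega_n)$ with $y_n\sim Q_0$ and*

$$\omega_n\ge0,\qquad \mathbb E[\omega_n|y_n]=\rho_0(y_n),\qquad \mathbb E[\omega_n^2|y_n]\le(1+\eta)\rho_0(y_n)^2.$$

*Its expected cost per pair is at most $C_{\alpha,D}\,\mathbb E_{Q_0}[M_0^2]/\eta$.*

*Let $\hat p_N$ be the self-normalized empirical measure of the first $N$ pairs, or $\delta_{y_1}$ if all the weights vanish. Then $\hat p_N(g)\to p_0(g)$ almost surely for every $p_0$-integrable $g$. If*

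$$\sigma_*^2=Z_0^{-2}\,\mathbb E_{Q_0}\big[\rho_0^2\,(g-p_0(g))^2\big]<\infty,$$

*then $\sqrt N(\hat p_N(g)-p_0(g))\Rightarrow\mathcal N(0,\sigma^2)$ with $\sigma^2\le(1+\eta)\sigma_*^2$. For bounded $g$,*

$$\mathbb E\big[(\hat p_N(g)-p_0(g))^2\big]=\frac{\sigma^2}{N}+o\Big(\frac1N\Big).$$

Here $\sigma_*^2$ is the asymptotic variance of self-normalized importance sampling with every inner normalizing constant known. In the terminology of Rainforth (2018), the theorem reduces nested inference to nested conditioning: the outer query need only multiply its weight by a nonnegative unbiased estimate.

## 5 CONCLUSIONS

We have determined the optimal MSE rates for nested inference under conditional and averaged moment bounds, and shown that they are the same at every depth. The Monte Carlo rate is attainable with signed weights exactly when $\alpha\ge2$. With nonnegative weights it is attainable exactly when the bounds are conditional and $\alpha>2$. Our constants grow rapidly with $D$, and we have neither optimized them nor tested the algorithms empirically.

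## A PROOFS

Throughout, $C$ denotes a computable constant that depends only on the fixed parameters and may change from line to line. We write $[x]_t$ for $x$ clipped to $[-t,t]$.

Every call to a subroutine uses fresh randomness, and the decision to make a call precedes it. Conditioning on the past therefore bounds the expected total cost by the expected number of calls times a bound on the expected cost per call. We use this form of Wald's identity without further comment.

We also use the inequalities of Rosenthal (1970). For i.i.d. $\xi_i$,

$$\mathbb E\Big(\sum_{i\le n}|\xi_i|\Big)^r\le C_r\big\{(n\mathbb E|\xi|)^r+n\mathbb E|\xi|^r\big\}\qquad(r\ge1),\tag{2}$$

$$\mathbb E\Big|\sum_{i\le n}(\xi_i-\mathbb E\xi)\Big|^r\le C_r\big\{(n\mathbb E\xi^2)^{r/2}+n\mathbb E|\xi|^r\big\}\qquad(r\ge2).\tag{3}$$

Each upper bound in Theorem 1 ends with the following step.

**Lemma 1.** *Let $(y,\omega)$ be a random evaluated trace and weight. Suppose that $\mathbb E\omega^2\le v$ and that, for some $z\ge1/\Lambda$,*
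$$|\mathbb E[\omega g(y)]-z\,p_0(g)|\le b\quad\text{for all }|g|\le1.$$
*Then $N$ independent copies give an engine with MSE at most $16\Lambda^2(v/N+b^2)$ for all $|g|\le1$. It is nonnegative if $\omega\ge0$.*

*Proof.* Let $\hat z=N^{-1}\sum_n\omega_n$ and $\tilde z=\max(\hat z,1/\Lambda)$. Return

$$\hat p=\frac1{N\tilde z}\sum_n\omega_n\delta_{y_n}+\Big(1-\frac{\hat z}{\tilde z}\Big)\delta_{y_1}.$$

The last coefficient lies in $[0,\Lambda|\hat z-z|]$. With $\bar g=g-p_0(g)$, so that $|\bar g|\le2$, we obtain

$$|\hat p(g)-p_0(g)|\le\Lambda\Big|\frac1N\sum_n\omega_n\bar g(y_n)\Big|+2\Lambda|\hat z-z|.$$

Each term has $L^2$ norm at most $2\Lambda(v/N+b^2)^{1/2}$. ∎

### A.1 UPPER BOUND IN THEOREM 1(a)

We first estimate a reciprocal without losing any moments. Because the moment bound below is linear, it can later be averaged over inputs.

**Lemma 2.** *Let $X$ be real valued, with $\mathbb EX=Z\in[1/\Lambda,1]$ and $\mathbb E|X|\le m$. Using at most $C$ independent copies of $X$ on average, one can generate $Y$ with*
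$$\mathbb EY=1/Z,\qquad\mathbb E|Y|\le C,\qquad\mathbb E|Y|^\alpha\le C\,\mathbb E|X|^\alpha,$$
*where $C$ depends only on $\alpha,\Lambda,m$.*

*Proof.* Fix a smooth, compactly supported $\Phi$ with $\Phi(0)=0$ and $\Phi(z)=1/z$ on $[1/\Lambda,1]$. Write $\Phi'(z)=\int\phi(\xi)e^{\mathrm i\xi z}d\xi$, where $\phi$ is a Schwartz function. The function

$$\mu_t=\mathbb E\big([X]_t\big)=\int_0^t\mathbb E\big[\operatorname{sgn}(X)\mathbf 1\{|X|>u\}\big]\,du$$

is absolutely continuous, starts at $0$, and tends to $Z$. Let $U$ be an independent uniform variable on $(0,1)$. The chain rule and Fubini's theorem give

$$\frac1Z=\int_0^\infty\Phi'(\mu_t)\,\mathbb E\big[\operatorname{sgn}(X)\mathbf 1\{|X|>t\}\big]dt=\mathbb E\big[X\,\Phi'(\mu_{U|X|})\big].\tag{4}$$

Draw $X$, and return $0$ if $X=0$. Otherwise put $t=U|X|$, draw $\xi$ with density $|\phi|/\|\phi\|_1$, and put $\lambda=t(1+\xi^2)$. Draw $P\sim\text{Poisson}(\lambda)$ and fresh copies $X_1,\dots,X_P$. Return $Y=XW$, where

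$$W=\|\phi\|_1\operatorname{Re}\Big\{\frac{\phi(\xi)}{|\phi(\xi)|}\prod_{j=1}^P\Big(1+\frac{\mathrm i\xi[X_j]_t}\lambda\Big)\Big\}.$$

Given $(X,t,\xi)$, the product has mean $e^{\mathrm i\xi\mu_t}$. We have $|\xi[X_1]_t/\lambda|\le1$ and $\mathbb E([X_1]_t^2)\le tm$, so its absolute moment of order $\alpha$ is

$$\exp\Big(\lambda\,\mathbb E\big[(1+\xi^2[X_1]_t^2/\lambda^2)^{\alpha/2}-1\big]\Big)\le\exp(C_\alpha\xi^2tm/\lambda)\le e^{C_\alpha m}.$$

Hence $\mathbb E[W|X,t]=\Phi'(\mu_t)$ and $\mathbb E[|W|^\alpha\,|\,X,t]\le C$. Together with (4), this proves the three claims about $Y$. The expected number of copies is at most $1+m\,\mathbb E(1+\xi^2)\le C$. ∎

We multiply estimates by splitting. For a number $x$ and a simulable variable $Y$, let $x\star Y$ be $x$ times the average of $\lceil|x|\rceil$ independent copies of $Y$, with $0\star Y=0$. This uses at most $1+|x|$ copies and has mean $x\,\mathbb EY$. Moreover,

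$$\mathbb E|x\star Y|\le|x|\,\mathbb E|Y|,\qquad \mathbb E|x\star Y|^\alpha\le C\big\{|x|^\alpha(\mathbb E|Y|)^\alpha+|x|\,\mathbb E|Y|^\alpha\big\}.\tag{5}$$

For $|x|\le1$, the second bound follows from $|x|^\alpha\le|x|$. For $|x|>1$, it follows from (2) and $|x|\le\lceil|x|\rceil\le2|x|$.

**Proposition 1.** *For a model in $\mathcal A$ and each $k$, the following can be generated at expected cost at most $C$.*

*(i) Given a trace $y$, a variable $A_k$ with*
$$\mathbb EA_k=M_k(y),\qquad\mathbb E|A_k|\le C,\qquad\mathbb E|A_k|^\alpha\le C\Big(1+\sum_{j>k}K_j(h_j)\Big).$$

*(ii) Given $h_k$, a pair $(y,X_k)$ with $y\sim Q_k(\cdot|h_k)$ and*
$$\mathbb E[X_k|y]=\rho_k(y),\qquad\mathbb E|X_k|\le C,\qquad\mathbb E|X_k|^\alpha\le CK_k(h_k).$$

*Proof.* We use downward induction on $k$. For $j>k$, the variable $X_j$ has mean $Z_j(h_j)$. Lemma 2 therefore gives $Y_j$ with mean $1/Z_j(h_j)$, expected cost at most $C$, $\mathbb E|Y_j|\le C$, and $\mathbb E|Y_j|^\alpha\le CK_j(h_j)$. Set

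$$A_k=(\cdots((1\star Y_{k+1})\star Y_{k+2})\cdots)\star Y_D,\qquad A_D=1.$$

Applying (5) conditionally at each multiplication proves (i).

For (ii), draw $y\sim Q_k(\cdot|h_k)$ and set $X_k=V_k(y)\star A_k$. Since every $Z_j\le1$, we have $V_k\le\rho_k$ and $\mathbb EV_k\le Z_k\le1$. This bounds the cost and $\mathbb E|X_k|$. By (5),

$$\mathbb E|X_k|^\alpha\le C\Big\{\kappa_k+\mathbb E_{Q_k}\Big[\rho_k\Big(1+\sum_{j>k}K_j\Big)\Big]\Big\}\le C\Big\{\kappa_k+1+\sum_{j>k}\mathbb E_{p_k}K_j\Big\}.$$

The right side is at most $CK_k$, because $K_k\ge\kappa_k\ge Z_k^\alpha\ge\Lambda^{-\alpha}$. ∎

Take $N=\lfloor T/C\rfloor$, $t=N^{1/\alpha}$ and $\omega=[X_0]_t$. Since $\mathbb E|X_0|^\alpha\le C$, Lemma 1 applies with

$$z=Z_0,\qquad b\le Ct^{1-\alpha}=CN^{-\theta},\qquad v\le C\max(1,t^{2-\alpha}).$$

It gives $R_\pm(T,\mathcal C)\le R_\pm(T,\mathcal A)\le CT^{-\min(1,2\theta)}$.

### A.2 UPPER BOUND IN THEOREM 1(c)

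Fix a trace $y$ and an integer $n\ge1$. Let $\bar A$ be the average of $n$ independent copies of $[A_0]_n$, and let $\hat M$ be the projection of $\bar A$ onto $[0,\Lambda^D+1]$. We claim that

$$|\mathbb E\hat M-M_0(y)|\le C\Delta,\qquad\text{where }\Delta=n^{1-\alpha}\,\mathbb E|A_0|^\alpha.\tag{6}$$

Since $M_0\in[1,\Lambda^D]$, this is immediate if $\Delta>1/2$. Suppose that $\Delta\le1/2$. Clipping gives $|\mathbb E\bar A-M_0|\le\Delta$, so $\mathbb E\bar A\in[1/2,\Lambda^D+1/2]$. With $r=\max(2,2\alpha-2)\ge\alpha$, it follows that

$$|\hat M-\bar A|\le|\bar A-\mathbb E\bar A|\,\mathbf 1\{|\bar A-\mathbb E\bar A|>1/2\}\le2^{r-1}|\bar A-\mathbb E\bar A|^r.$$

By (3),

$$\mathbb E|\bar A-\mathbb E\bar A|^r\le C\Big\{\big(\mathbb E([A_0]_n^2)/n\big)^{r/2}+n^{1-r}\,\mathbb E|[A_0]_n|^r\Big\}.$$

The second term in braces is at most $\Delta$. If $\alpha\le2$, the first term equals the second. If $\alpha>2$, Hölder's inequality gives $(\mathbb EA_0^2)^{\alpha-1}\le(\mathbb E|A_0|)^{\alpha-2}\,\mathbb E|A_0|^\alpha$, so the first term is at most $C\Delta$. This proves (6).

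Now draw $y\sim Q_0$ and put $\bar V=\min(V_0(y),t)$, where $t=N^{1/\alpha}$. With probability $\min(1,\bar V/n)$, compute $\hat M$ and set $\omega=\max(\bar V,n)\hat M$. Otherwise set $\omega=0$. Then $\omega\ge0$ and $\mathbb E[\omega|y]=\bar V\,\mathbb E[\hat M|y]$.

Computing $\hat M$ has expected cost at most $Cn$, and it happens with probability at most $\mathbb EV_0/n\le1/n$. The expected cost per pair is thus at most $C$, and we may take $N=\lfloor T/C\rfloor$. Since $\hat M$ is bounded,

$$\mathbb E\omega^2\le C\,\mathbb E[\bar V\max(\bar V,n)]\le C\big(n+\max(1,t^{2-\alpha})\big).$$

By (6), Proposition 1 and $V_0\le\rho_0$, the bias in Lemma 1, with $z=Z_0$, is at most

$$\Lambda^D\,\mathbb E(V_0-\bar V)+Cn^{1-\alpha}\,\mathbb E_{Q_0}\Big[\rho_0\Big(1+\sum_{j\ge1}K_j\Big)\Big]\le C(N^{-\theta}+n^{1-\alpha}).$$

The MSE is therefore at most $C(n/N+n^{2-2\alpha}+N^{-2\theta})$. Taking $n=\lceil N^{1/(2\alpha-1)}\rceil$ gives the stated rate, because $2\theta\ge2(\alpha-1)/(2\alpha-1)$.

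### A.3 UPPER BOUND IN THEOREM 1(b)

We construct an exact sampler for $p_0$ whose cost has a tail exponent independent of $D$, and then apply Russian roulette to that cost. The property that survives nesting is

$$\mathbb E\min(\tau,t)\le Ct^{1/\alpha}\quad\text{for all }t>0,\tag{7}$$

where $\tau$ is the cost. Suppose that a procedure makes on average $\nu$ calls to subroutines that satisfy (7) uniformly in their inputs. As $\min(\cdot,t)$ is subadditive, their total cost satisfies (7) with constant $\nu C$.

**Lemma 3.** *Let $(y,X)$ be a random pair with $X\ge0$ and $\mathbb EX^\alpha\le1$, and put $c_*=(1-2^{1-\alpha})2^{-\alpha-1}$. There is a procedure that draws independent copies of the pair and either fails or returns one of the drawn values of $y$. It returns a value in a set $S$ with probability $c_*\mathbb E[X\mathbf 1_S(y)]$, and the number $\tau$ of copies it draws satisfies (7).*

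*Proof.* Let $I_0=[0,1]$, and let $I_\ell=(2^{\ell-1},2^\ell]$ for $\ell\ge1$. A *trial at level $\ell$* draws a copy and accepts it with probability $2^{-\ell}X\mathbf 1\{X\in I_\ell\}$. Its acceptance probability $a_\ell$ is at most $2^{-(\ell-1)\alpha}$, trivially for $\ell=0$ and by Markov's inequality otherwise. Put $c_\ell=2^{(\ell-1)\alpha-1}$, so that $c_\ell a_\ell\le1/2$.

Choose $\ell\ge0$ with probability $(1-2^{1-\alpha})2^{-\ell(\alpha-1)}$. Use trials at level $\ell$ and the linear factory to flip a $c_\ell a_\ell$-coin. On tails, fail. On heads, run fresh trials until one accepts, and return its $y$. The probability of returning a value in $S$ is

$$\sum_\ell(1-2^{1-\alpha})2^{-\ell(\alpha-1)}\,c_\ell\,2^{-\ell}\,\mathbb E[X\mathbf 1\{X\in I_\ell\}\mathbf 1_S(y)]=c_*\mathbb E[X\mathbf 1_S(y)].$$

Given $\ell$, the factory uses at most $\max(1,19c_\ell)$ trials on average. The last stage is reached with probability $c_\ell a_\ell$, so it contributes at most $c_\ell$ more. Hence

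$$\mathbb E\min(\tau,t)\le\sum_\ell2^{-\ell(\alpha-1)}\min(20\cdot2^{\ell\alpha},t)\le Ct^{1/\alpha},$$

as follows by splitting the sum at $2^\ell=t^{1/\alpha}$. ∎

**Proposition 2.** *For a model in $\mathcal C$, an evaluated trace with law exactly $p_0$ can be generated at a cost $\tau$ satisfying $\mathbb P(\tau\ge t)\le Ct^{-\theta}$.*

*Proof.* Rescale each $w_k$ by $B^{-1/\alpha}$ and replace $\Lambda$ by $\Lambda B^{1/\alpha}$, so that $\kappa_k\le1$. By downward induction, we construct procedures $P_k(h_k)$ that satisfy (7) uniformly in $h_k$. Each either fails or returns a trace, and the returned trace has sub-probability law $s_k\pi_k(\cdot|h_k)$ for a known constant $s_k\in(0,1]$.

Suppose that $P_j$ is available for every $j>k$. Its success probability is $s=s_jZ_j(h_j)\ge2\epsilon$, where $\epsilon=s_j/(2\Lambda)$. Since $(1-s)/(1-\epsilon)\le1-\epsilon$, the linear factory turns its failure indicator into a $(1-s)/(1-\epsilon)$-coin.

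Consider the following loop. With probability $\epsilon$, output heads. Otherwise flip the coin just constructed, output tails if it shows tails, and restart if it shows heads. The probability $x$ of outputting heads satisfies $x=\epsilon+(1-s)x$, so

$$x=\frac{\epsilon}{s}=\frac1{2\Lambda Z_j(h_j)}.$$

The loop has $1/s\le C$ rounds on average, and hence makes at most $C$ calls to $P_j$ on average.

To define $P_k$, apply Lemma 3 to $(y,V_k(y))$ with $y\sim Q_k(\cdot|h_k)$. This is allowed because $\mathbb EV_k^\alpha\le\kappa_k\le1$. If a trace $y$ is returned, run the loop at its prefix $h_j$ for each $j>k$, and keep $y$ only if all outputs are heads. The resulting law is

$$c_*(2\Lambda)^{-(D-k)}V_kM_k\,Q_k=c_*(2\Lambda)^{-(D-k)}\pi_k,$$

and (7) is preserved. For $k=D$ there are no loops, which starts the induction.

Finally, repeat $P_0$ until it succeeds. This takes at most $\Lambda/s_0$ repetitions on average and returns a trace with law $p_0$. By (7), $\mathbb P(\tau\ge t)\le\mathbb E\min(\tau,t)/t\le Ct^{-\theta}$. ∎

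We may take $T$ to be an integer. Draw an independent cutoff $\bar\tau\in\{1,\dots,T\}$ with $\mathbb P(\bar\tau\ge t)=t^{-1/2}$ for $t=1,\dots,T$. Run the sampler for at most $\bar\tau$ evaluations, and set $\omega=\sqrt\tau\,\mathbf 1\{\tau\le\bar\tau\}$. An interrupted run returns any evaluated trace, with weight zero.

Then $\mathbb E[\omega g(y)]=\mathbb E[g(y)\mathbf 1\{\tau\le T\}]$, where the right side refers to an uninterrupted run. Lemma 1 thus applies with $z=1$ and $b\le CT^{-\theta}$. Since $\sqrt\tau\le\sum_{t\le\tau}t^{-1/2}$,

$$\mathbb E\omega^2=\mathbb E[\sqrt\tau\,\mathbf 1\{\tau\le T\}]\le\sum_{t=1}^Tt^{-1/2}\,\mathbb P(\tau\ge t)=\mathbb E\min(\tau,\bar\tau).$$

Both the second moment and the expected cost are therefore at most $CS_T$, where $S_T=\sum_{t=1}^Tt^{-\theta-1/2}$. Taking $N=\lfloor T/(CS_T)\rfloor$ gives

$$R_+(T,\mathcal C)\le C\big(S_T^2/T+T^{-2\theta}\big).$$

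The sum $S_T$ has order $1$, $\log T$ and $T^{1/2-\theta}$ for $\alpha>2$, $\alpha=2$ and $\alpha<2$ respectively. This gives the three stated rates.

### A.4 LOWER BOUNDS IN THEOREM 1

**The models.** Let $y^{(0)}$ and $y^{(1)}$ be independent and uniform on $[0,1)$ under $Q_0$, and let $w_0\equiv1/2$. Any deeper queries have one-point sample spaces and weight $1$. Divide the range of $y^{(0)}$ into $J$ equal *rows*. Each row is either *plain*, with $w_1\equiv1/2$, or carries a *spike* $(u,\delta)\in(0,1]^2$, meaning that

$$w_1=\tfrac12\Big(1+\frac\delta u\mathbf 1_H(y^{(1)})\Big)$$

for an arc $H$ of length $u$, taken modulo one.

In all these models $Z_0=1/2$, $Z_1\in[1/2,1]$ and $\rho_0\le w_1$. Every row has target mass $1/J$. Within a spiked row, the complement of $H$ has conditional mass

$$\frac{1-u}{1+\delta}\le1-\frac\delta2.\tag{8}$$

By convexity, $\kappa_1\le\frac12(1+\delta^\alpha u^{1-\alpha})$ in a spiked row, and $\kappa_1\le1/2$ in a plain row. Also $\kappa_0\le\mathbb E\kappa_1$ and $K_1\le\max(\kappa_1,1)$. Consequently:

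- the model lies in $\mathcal C$ if every spike has $\delta=u^\theta$;
- the model lies in $\mathcal A$ if every spike is $(u,1)$ and the fraction of spiked rows is at most $u^{\alpha-1}$.

Fix an engine with budget $T\ge1$ and worst-case MSE $\varepsilon^2$ on the class under consideration.

**Bounds for all engines.** Take $J\ge2T$ and any of these models that lies in the class. Let $m_i$ be the mass assigned to row $i$, and let $n_i$ be the number of evaluations in that row. Averaging the MSE over test functions equal to an independent random sign on each row gives

$$\mathbb E\sum_im_i^2-\frac1J=\mathbb E\sum_i\Big(m_i-\frac1J\Big)^2\le\varepsilon^2.$$

Since $m_i=0$ whenever $n_i=0$, the Cauchy–Schwarz inequality yields

$$1\le\mathbb E\sum_i|m_i|\sqrt{n_i}\le\sqrt{(\varepsilon^2+1/J)\,T}.$$

Hence $\varepsilon^2\ge1/(2T)\ge1/J$, and

$$\mathbb E\sum_i|m_i|\sqrt{n_i}\le\varepsilon\sqrt{2T}.\tag{9}$$

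Next take $J=1$, $u=1/(2T)$, $\delta=u^\theta$ and a uniformly placed arc. Run the engine on the plain and spiked models with the same internal randomness. With probability at least $1-uT=1/2$, the plain run misses the arc. The runs then agree and give the arc no mass, although its mass in the spiked model is at least $\delta/2$. Thus $\varepsilon^2\ge(2T)^{-2\theta}/8$.

These two bounds prove the lower bounds in (a), and those in (b) for $\alpha\ne2$.

**Bounds for nonnegative engines.** The next lemma says that enough mass must lie in rows that have been searched at each scale.

**Lemma 4.** *Let the engine be nonnegative. Let $(u_\ell,\delta_\ell)$, $1\le\ell\le L$, be spikes, and let $1/f$ be a positive integer. Suppose that the class contains every model in which at most a fraction $f$ of the rows carry spikes from this list and the rest are plain. Then there is a finite measure $\nu$ on the nonnegative integers such that*

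$$\int\sqrt n\,d\nu\le2\varepsilon\sqrt{2T},\qquad\int\min(1,u_\ell n)\,d\nu\ge\frac{\delta_\ell}2-\frac{4L\varepsilon}f\quad(1\le\ell\le L).$$

*Proof.* Choose $J\ge2T$ with $fJ$ an integer, and select a uniformly random set of $fJ$ rows. Independently, put each selected row in $S_0$ with probability $1/2$, or in $S_\ell$ with probability $1/(2L)$ for $1\le\ell\le L$. A row in $S_\ell$, $\ell\ge1$, gets spike $\ell$ with an independent, uniformly placed arc. All other rows are plain. Since $\mathbb P(i\in S_0)=f/2$, we may define $\nu$ by

$$\int\psi\,d\nu=\sum_i\mathbb E[m_i\psi(n_i)\,|\,i\in S_0]=\frac2f\,\mathbb E\sum_{i\in S_0}m_i\psi(n_i).$$

Condition on the model, and suppose that it has $k$ spiked rows. Then $S_0$ is a uniform subset of $fJ-k$ of the $J-k$ plain rows, independent of the engine's run. Each plain row belongs to it with probability at most $f$. The first inequality now follows from (9).

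For any set $F$ determined by the random construction, the MSE bound gives $|\mathbb E\hat p(F)-\mathbb Ep_0(F)|\le\varepsilon$. The union of the rows in $S_0$ has expected target mass $f/2$, so

$$\int1\,d\nu\ge1-2\varepsilon/f.\tag{10}$$

Let $F_\ell$ be the union of the rows in $S_\ell$ with their arcs removed. By (8),

$$\mathbb E\hat p(F_\ell)\le\frac f{2L}\Big(1-\frac{\delta_\ell}2\Big)+\varepsilon.\tag{11}$$

Fix a row $i$. The other rows have the same joint law given $i\in S_0$ as given $i\in S_\ell$. Couple these two cases by using the same other rows and the same internal randomness. The arc in row $i$ is independent of the run in which that row is plain. Given that run, it misses all $n_i$ evaluations with probability at least $(1-u_\ell n_i)_+$.

When the arc is missed, the two runs coincide and all the mass $m_i$ lies off the arc. Otherwise the mass off the arc is still at least zero, because the engine is nonnegative. Summing over $i$ gives

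$$\mathbb E\hat p(F_\ell)\ge\frac f{2L}\int(1-u_\ell n)_+\,d\nu.$$

With (11), this shows that $\int(1-u_\ell n)_+\,d\nu\le1-\delta_\ell/2+2L\varepsilon/f$. Subtracting from (10) proves the second inequality. ∎

For (b) with $\alpha=2$, take $f=1$, $u_\ell=4^{-\ell}$, $\delta_\ell=2^{-\ell}$ and $L=\lfloor\frac14\log_2T\rfloor$. Multiply the $\ell$th inequality by $2^\ell$ and sum over $\ell$. Since $\sum_\ell\min(2^\ell,2^{-\ell}n)\le4\sqrt n$,

$$\frac L2\le8\varepsilon\sqrt{2T}+8L2^L\varepsilon\le C\varepsilon\sqrt T.$$

Therefore $\varepsilon^2\ge\log^2T/(CT)$.

For (c), take $L=1$, $\delta_1=1$, $1/f=\lceil T^{(\alpha-1)/(2\alpha-1)}\rceil$ and $u_1=f^{1/(\alpha-1)}\le T^{-1/(2\alpha-1)}$. Since $\min(1,u_1n)\le\sqrt{u_1n}$,

$$\frac12\le\varepsilon\Big(\frac4f+2\sqrt{2u_1T}\Big)\le C\varepsilon\,T^{(\alpha-1)/(2\alpha-1)}.$$

This completes the proof of Theorem 1. ∎

**The claim in Section 3.4.** Let $u=1/(2T)$, and compare two models. The first has $w_0\equiv1/2$ and $w_1\equiv s$, where $0<s\le u^\alpha/8$. The second differs only where $y^{(0)}<1/2$ and $y^{(1)}$ lies in a uniformly placed arc of length $u$. There it has $w_0=0$ and $w_1=s+1/(2u)$.

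The target mass of $\{y^{(0)}<1/2\}$ is $1/2$ in the first model and at most $2s\le1/4$ in the second. Both models have $Z_k\le1$ and $K_0\le1+2su^{-\alpha}\le2$. Coupled runs agree with probability at least $1/2$. Without a lower bound on $Z_1$, the worst-case MSE is therefore bounded away from zero for all $T$.

### A.5 PROOF OF THEOREM 2

Without a lower bound on $Z$, the scale of the roulette cutoff has to be learned from a pilot run.

**Lemma 5.** *Let $1<\alpha'<\alpha$, and let $X\ge0$ satisfy $\mathbb EX^\alpha\le1$ and $\mathbb EX=Z>0$. Using at most $CZ^{-1/\theta}$ independent copies of $X$ on average, one can generate $Y\ge0$ with*
$$\mathbb EY=1/Z,\qquad\mathbb E(ZY)^{\alpha'}\le C.$$
*The algorithm and $C$ depend only on $\alpha$ and $\alpha'$.*

*Proof.* Write $r=1/\theta$, so that $1+r/\alpha=r$. The pilot run draws copies until time

$$N_*=\min\{n\ge1:X_1+\dots+X_n\ge n^{1/\alpha}\}.$$

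For $N'=\min(N_*,n)$, we have

$$\sum_{i\le N'}X_i\le(N')^{1/\alpha}+X_{N'}\le(N')^{1/\alpha}+\Big(\sum_{i\le N'}X_i^\alpha\Big)^{1/\alpha}.$$

Wald's identity and Jensen's inequality give $Z\,\mathbb EN'\le2(\mathbb EN')^{1/\alpha}$. Also, $N_*\le t$ implies that $\sum_{i\le t}i^{-1/\alpha}X_i\ge1$. Letting $n\to\infty$ in the first bound and applying Markov's inequality to the second event, we obtain

$$\mathbb EN_*\le(2/Z)^r,\qquad\mathbb P(N_*\le t)\le Zt^\theta/\theta.\tag{12}$$

Independently, consider repeating the procedure of Lemma 3 until its first success. Let $G$ be the number of repetitions and $\tau$ the total number of copies. Then $G$ is geometric with success probability $c_*Z$, and

$$\mathbb E\min(\tau,t)\le Ct^{1/\alpha}/Z.\tag{13}$$

By (12) and (13), each of the independent variables $Z^r\tau$ and $1/(Z^rN_*)$ exceeds $x$ with probability at most $Cx^{-\theta}$. Hence

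$$\mathbb E(\tau/N_*)^u\le C_u\qquad(0<u<\theta).\tag{14}$$

Choose $\beta$ with $1/\alpha<\beta<\theta/(\alpha'-1)$. This is possible because $\theta/(\alpha-1)=1/\alpha$. With $U$ an independent uniform variable, let $\bar\tau=N_*U^{-1/\beta}$. Interrupt the repetitions if they request more than $\bar\tau$ copies, and return

$$Y=c_*G\,\max(1,\tau/N_*)^\beta\,\mathbf 1\{\tau\le\bar\tau\}.$$

Given $(G,\tau,N_*)$, the indicator has mean $\max(1,\tau/N_*)^{-\beta}$. Thus $\mathbb EY=c_*\mathbb EG=1/Z$, and

$$\mathbb E(ZY)^{\alpha'}=\mathbb E\big[(c_*ZG)^{\alpha'}\max(1,\tau/N_*)^{\beta(\alpha'-1)}\big].$$

Every moment of $c_*ZG$ is bounded uniformly in $Z$, and $\beta(\alpha'-1)<\theta$. Hölder's inequality and (14) therefore bound this expectation by $C$.

Finally, by (12), (13) and $\alpha\beta>1$, the expected number of copies is at most

$$\mathbb EN_*+CZ^{-1}(\mathbb EN_*)^{1/\alpha}\,\mathbb EU^{-1/(\alpha\beta)}\le CZ^{-r}.\qquad∎$$

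*Proof of Theorem 2.* Fix $2=\alpha_0<\alpha_1<\dots<\alpha_D=\alpha$. For $k\ge1$, the assumption $\kappa_k\le1$ implies that $Z_k\le1$. By downward induction, we construct $Y_k(h_k)\ge0$ for $k\ge1$ such that

$$\mathbb EY_k=1/Z_k,\qquad\mathbb E(Z_kY_k)^{\alpha_{k-1}}\le C.$$

Let $k\ge0$, and suppose that $Y_j$ is available for every $j>k$. Draw $y\sim Q_k(\cdot|h_k)$ and put $X_k=V_k(y)\prod_{j>k}Y_j(h_j)$, with the factors independent given $y$. Since $\alpha_k\le\alpha_{j-1}$ for $j>k$,

$$\mathbb E[X_k|y]=\rho_k(y),\qquad\mathbb E[X_k^{\alpha_k}|y]\le C\rho_k(y)^{\alpha_k}.\tag{15}$$

For $k\ge1$, it follows that $\mathbb E(X_k/C_k)^{\alpha_k}\le1$ for a known constant $C_k\ge1$. Apply Lemma 5 with exponents $\alpha_{k-1}<\alpha_k$ to $X_k/C_k$, and divide the output by $C_k$. This gives $Y_k$. Because $\alpha_k/(\alpha_k-1)<2$, it uses at most $CZ_k^{-2}$ copies of $X_k$ on average.

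The expected cost $\Gamma_k(h_k)$ of $X_k$ therefore satisfies

$$\Gamma_k\le1+C\sum_{j>k}\mathbb E_{Q_k}[Z_j^{-2}\Gamma_j\,|\,h_k].$$

For $j>k$ we have $1\le M_j/Z_j=M_{j-1}\le M_k$. Downward induction now gives $\Gamma_k\le C\,\mathbb E_{Q_k}[M_k^2|h_k]$.

Draw $y\sim Q_0$, and let $\omega$ be the average of $\lceil C/\eta\rceil$ conditionally independent versions of $X_0$ at this trace. By (15) with $k=0$, it has the stated conditional moments. The bound on $\Gamma_0$ gives the stated cost.

Let $\bar g=g-p_0(g)$, and put

$$a_N=\frac1{NZ_0}\sum_{n\le N}\omega_n\bar g(y_n),\qquad b_N=\frac1{NZ_0}\sum_{n\le N}\omega_n.$$

These are i.i.d. averages with means $0$ and $1$, and $\hat p_N(\bar g)=a_N/b_N$ when $b_N>0$. The strong law gives almost sure convergence. The central limit theorem and Slutsky's theorem give asymptotic normality, with

$$\sigma^2=Z_0^{-2}\,\mathbb E[\omega^2\bar g(y)^2]\le(1+\eta)\sigma_*^2.$$

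For bounded $g$, the identity $\hat p_N(\bar g)=a_N+(1-b_N)\hat p_N(\bar g)$, which also holds when $b_N=0$, gives

$$N\hat p_N(\bar g)^2\le2Na_N^2+2\|\bar g\|_\infty^2\,N(1-b_N)^2.$$

Since $\mathbb E\omega^2<\infty$, each term on the right converges in distribution and has the same mean as its limit. Being nonnegative, each is therefore uniformly integrable. So is the left side, and hence $N\,\mathbb E[\hat p_N(\bar g)^2]\to\sigma^2$. ∎
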